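# The Price of the Wrong Schatten Exponent: Exact Worst-Case Rank Dependence of Idealized Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Muon under Frobenius smoothness and Frobenius gradient variance contain powers of the smaller matrix dimension $r$. These guarantees bound the nuclear norm of the gradient, so the powers could be merely the cost of a strong criterion. We show that they belong to the algorithm.

With exact polar steps and the best predetermined schedule of step sizes, momentum and batch sizes, Muon needs $\Theta(r^2\Delta L\sigma^2\epsilon^{-4})$ samples in the worst case to make *any* Schatten norm of the gradient at most $\epsilon$. Under a Frobenius bound on centered gradient differences, variance reduction lowers this to $\Theta(r^{3/2}\Delta\delta\sigma\epsilon^{-3})$. Frobenius normalization achieves both rates with no rank factor for the Frobenius criterion. These results hold for small $\epsilon$ under a width condition that all sufficiently large square matrices satisfy. They also determine the dependence on batch size.

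With exact gradients and deterministic gradient-based step rules, we treat the whole Schatten family: using exponent $p$ on problems posed in exponent $s$ costs a factor $\Theta(r^{2|1/p-1/s|})$.

## 1 Introduction

Muon (Jordan et al., 2024) replaces every nonzero singular value of its momentum by one. It is the endpoint $p=\infty$ of Stochastic Schatten Momentum Descent (SSMD), whose member $p=2$ is normalized SGD with momentum. Anonymous (2026), henceforth the SSMD paper, proves a $T^{-1/4}$ rate for this family with exponential moving average (EMA) or heavy-ball momentum. It proves a $T^{-1/3}$ rate with momentum variance reduction (MVR).

A distinctive feature of that analysis is *clipping*. For every $p\ge2$, smoothness is measured in the Frobenius norm, as is the noise. Muon and normalized SGD are thus analyzed on the same problems. After its constants are tuned, the EMA theorem gives $O(r^2\epsilon^{-4})$ samples for Muon and $O(\epsilon^{-4})$ for normalized SGD. Shen et al. (2026) obtain the same power for Muon.

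These bounds do not show that Muon is slower. Its criterion is the nuclear norm, and converting the SGD bound to that norm also costs $r^2$. One might therefore hope for a better analysis, or a better schedule, that gives Muon a rank-free guarantee in the Frobenius norm. No bound that applies to all algorithms can exclude this, since SGD has such a guarantee.

*We show that weakening the criterion gains Muon nothing, even if it is weakened all the way to the spectral norm.*

**Organization.** Section 2 defines the algorithms, Section 3 states the results, and Section 4 lists their limits. Appendices A–C contain the proofs.

### 1.1 Summary of Results

**Theorem 1 (Informal statement of Theorem 3 and Corollary 1).** *For small $\epsilon$ and large enough matrices, the worst-case number of iterations of idealized Muon with batch size $B$ and the best predetermined schedule is of order*

$$\frac{r\Delta L}{\epsilon^2}+\frac1B\min\left\{\frac{r^2\Delta L\sigma^2}{\epsilon^4},\ \frac{r^{3/2}\Delta\delta\sigma}{\epsilon^3}\right\},$$

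*whichever Schatten norm measures stationarity. Here $L,\sigma,\delta$ are Frobenius constants.*

The SSMD paper asks for the explicit dependence on batch size. Theorem 1 supplies it at $p=\infty$ for these problems, with a matching lower bound.

**Theorem 2 (Informal statement of Theorem 4).** *Take exact gradients, smoothness in $S_s$, and stationarity in the dual norm. For small $\epsilon$, Schatten-$p$ descent with the best deterministic gradient-based momentum and step rule needs $\Theta(r^{2|1/p-1/s|}\Delta L\epsilon^{-2})$ iterations.*

**The construction.** The hard gradient has one singular value of order $\epsilon$ and a bulk of about $r$ singular values of order $\epsilon/r$. Muon moves equally fast in all of these directions, so climbing in the bulk can cancel descent in the leading direction.

The bulk has Frobenius norm only $\epsilon/\sqrt r$. This has two consequences:

- Noise can hide the bulk for $r\sigma^2/\epsilon^2$ samples at a time.
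- Once it is exposed, the landscape can reverse it while conceding only $\epsilon^2/(rL)$ in function value.

These two factors of $r$ multiply. The difficulty is to realize all the reversals in one smooth function, fixed before the samples are drawn. We do this by making the iterate record its own history. Polar steps ignore scale, so arbitrarily small noise can steer a spare block of the matrix.

**Comparison to Related Works.**

| Lower bound | Methods | Smoothness | Criterion | Rank factor |
|---|---|---|---|---|
| Arjevani et al. (2023) | all first-order | Frobenius | Frobenius | $1$ |
| Hübler et al. (2026); Zhang & Lin (2026a) | zero-respecting; gradient-only | spectral | nuclear | $r$ |
| Theorem 3 | Muon | Frobenius | any Schatten | $r^2$ or $r^{3/2}$ |
| Theorem 4 | Schatten-$p$, exact gradients | $S_s$ | dual of $S_s$ | $r^{2\lvert1/p-1/s\rvert}$ |

The second row establishes Muon's optimality in spectral geometry. In that geometry, Tao et al. (2026) separate Muon from SGD in Muon's favor. Our separation goes in the opposite direction and concerns the noise-dominated term. Closest in spirit is Zhang & Lin (2026b), who show in the deterministic setting that row normalization can slow Muon by a dimension factor, even with freely chosen momentum and step rules.

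Several ingredients are borrowed:

- Hiding a gradient behind a rare event comes from Arjevani et al. (2023).
- Karimireddy et al. (2019) showed that skewed noise misleads sign methods.
- Fitting a function to an algorithm's trajectory follows Cartis et al. (2010) and Drori & Shamir (2020).
- Appendix A adapts the constant-derivative adversary of Chewi et al. (2023).

The upper bounds are standard and are included to establish sharpness.

## 2 Mathematical Preliminaries

Matrices lie in $\mathbb R^{r\times n}$ with $r\le n$, and every run starts at $W_0=0$. We write $\|\cdot\|_u$ for the Schatten-$u$ norm of a matrix. The conjugates of $p$ and $s$ are $q$ and $s^*$. The letters $c,C$ denote positive universal constants. We use the comparison $\|X\|_u\le r^{(1/u-1/v)_+}\|X\|_v$.

For a compact SVD $M=U\Sigma V^\top$ and $1<p<\infty$, the direction map is
$$\mathcal D_p(M)=U\Sigma^{q-1}V^\top/\|M\|_q^{q-1}.$$
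At the endpoints, $\mathcal D_\infty(M)=UV^\top$ and $\mathcal D_1(M)=u_1v_1^\top$. We set $\mathcal D_p(0)=0$. In all cases $\|\mathcal D_p(M)\|_p\le1$ and $\langle M,\mathcal D_p(M)\rangle=\|M\|_q$.

**Definition 1 (Muon schedule).** A schedule is a deterministic sequence $(\eta_t,\beta_t,a_t,b_t,B_t)_{t<T}$ with $\eta_t,a_t>0$, $\beta_t\ge0$, $b_t\in\mathbb R$, $b_0=0$ and integers $B_t\ge1$. Let $G_t(\cdot)$ be the average gradient of $B_t$ fresh samples. Starting from $M_{-1}=0$, the method runs

$$M_t=\beta_tM_{t-1}+a_tG_t(W_t)+b_tG_t(W_{t-1}),\qquad W_{t+1}=W_t-\eta_t\mathcal D_\infty(M_t).$$

The three SSMD algorithms at $p=\infty$ are special cases. EMA has $(a_t,b_t)=(1-\beta_t,0)$, heavy-ball has $(1,0)$, and MVR has $(1,-\beta_t)$. Warmup, decay, momentum restarts and growing batches are all allowed. A schedule may depend on the dimensions, on $\epsilon$, and on all the constants below.

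## 3 Main Theoretical Results

**Assumption 1 (Objective).** The losses $f(\cdot;\xi)$ are nonnegative and differentiable, $F=\mathbb Ef$, $\nabla F=\mathbb E\nabla f$, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\|\nabla F(W)-\nabla F(W')\|_F\le L\|W-W'\|_F$.

**Assumption 3 (Noise).** The noise $\Xi=\nabla f-\nabla F$ satisfies
$$\mathbb E\|\Xi(W)\|_F^2\le\sigma^2,\qquad \mathbb E\|\Xi(W)-\Xi(W')\|_F^2\le\delta^2\|W-W'\|_F^2.$$
We allow $\delta=\infty$, which drops the second condition.

Call this class $\mathcal P$. Its members satisfy the hypotheses of the SSMD paper's EMA theorem with $L_1=\sigma_1=0$. Lower bounds for $\mathcal P$ therefore also apply under that paper's affine conditions. Our difference condition is the Frobenius version of its Assumption 4.

Define
$$N_*=\min\left\{\frac{r\Delta L}{\epsilon^2},\ \frac{\sqrt r\,\Delta\delta}{\epsilon\sigma}\right\},\qquad Q_*=\frac{r\sigma^2}{\epsilon^2}N_*.$$

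**Theorem 3 (Sample lower bound for Muon).** *Suppose that*
$$r\ge8,\qquad \epsilon\le c\min\{\sqrt{\Delta L},\ \sigma,\ \Delta\delta/\sigma\},\qquad n\ge C(1+N_*/r)\log Q_*.\tag{1}$$
*For every schedule with $\sum_tB_t\le cQ_*$, there is a problem in $\mathcal P$ on which, with probability at least $3/4$,*
$$\|\nabla F(W_t)\|_\infty\ge2\epsilon\qquad\text{for all }0\le t\le T.$$

Appendix B proves this. Since $N_*/r\le\Delta L/\epsilon^2$, the width condition holds for $n=r$ once $r$ is large, with the other parameters fixed.

**Theorem 4 (All exponents, exact gradients).** *Let $r\ge2$ and $p,s,u\in[1,\infty]$. Put $\mu=r^{(1/s-1/p)_+}$ and $\kappa=r^{(1/u-1/q)_+}$. Consider objectives with gap at most $\Delta$ and*
$$\|\nabla F(W)-\nabla F(W')\|_{s^*}\le L\|W-W'\|_s.$$
*Consider methods $W_{t+1}=W_t-\eta_t\mathcal D_p(M_t)$, where $M_t$ is a linear combination of the gradients at $W_0,\dots,W_t$. The coefficients and $\eta_t$ may be any deterministic functions of those gradients.*

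*(i) Suppose $32\epsilon\,r^{(1/p-1/s)_+}\le\kappa\sqrt{\Delta L}$ and $T+1\le2^{-12}\mu^2\kappa^2\Delta L/\epsilon^2$. Then every such method has an objective on which $\|\nabla F(W_t)\|_u\ge2\epsilon$ for all $t\le T$.*

*(ii) If $T\ge2\mu^2\kappa^2\Delta L/\epsilon^2$, a constant step without momentum gives $\frac1T\sum_{t<T}\|\nabla F(W_t)\|_u\le\epsilon$.*

Appendix A proves this. For $u=s^*$, we have $\mu\kappa=r^{|1/p-1/s|}$, and the accuracy condition becomes $32\epsilon\le\sqrt{\Delta L}$. Each exponent thus beats every other by a power of $r$ on its own class. The best single exponent across $2\le s\le\infty$ is $p=4$, which loses a factor $\Theta(\sqrt r)$.

**Corollary 1 (Exact complexity at every batch size).** *Assume (1), and fix $B\ge1$ and $u\in[1,\infty]$. Let $T_B$ be the least $T$ for which some schedule with $B_t\equiv B$ guarantees $\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_u\le\epsilon$ throughout $\mathcal P$. Then*
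$$T_B=\Theta\left(\frac{r\Delta L}{\epsilon^2}+\frac{Q_*}{B}\right),$$
*and EMA or MVR attains this order. With $\mathcal D_2$ in place of $\mathcal D_\infty$ and $u\ge2$, the upper bound holds with $r$ replaced by $1$.*

Appendix C proves this. The two terms balance at the critical batch size
$$B\asymp\min\left\{\frac{r\sigma^2}{\epsilon^2},\ \frac{\sqrt r\,\delta\sigma}{L\epsilon}\right\}.$$
Taking $\delta=\infty$ shows that the rank dependence of the SSMD paper's EMA and heavy-ball guarantees at $p=\infty$ cannot be improved. This remains true under any change of schedule or Schatten criterion.

## 4 Conclusion

Under clipped smoothness, the worst-case cost of polar steps is a factor $r$ in iterations and $r^2$ in samples, or $r^{3/2}$ in samples with variance reduction.

The stochastic lower bound has four limits:

- The instance depends on the schedule, which must be fixed in advance.
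- The bound concerns the iterates, not their averages.
- The proof uses exact polar steps. It covers neither truncated Newton–Schulz iterations nor finite $p$.
- Under the SSMD paper's spectral-to-nuclear difference condition with constant $\delta_0$, taking $\delta=\delta_0/r$ gives $\Omega(\sqrt r\,\Delta\delta_0\sigma\epsilon^{-3})$ for small $\epsilon$. We do not claim that this is sharp.

## A Exact Gradients

Both lower bounds use the function $\psi$ defined by $\psi(0)=0$ and $\psi'(v)=\min\{1,(2+2v/\Delta)_+\}$. It is the identity on $[-\Delta/2,\infty)$ and is bounded below by $-\Delta$. Its derivative is $(2/\Delta)$-Lipschitz.

**Proof of Theorem 4.** (ii) Since $\|\mathcal D_p\|_s\le\mu$, a step of size $\eta$ decreases $F$ by at least $\eta\|\nabla F\|_q-L\mu^2\eta^2/2$. Summing and optimizing $\eta$ bounds the average of $\|\nabla F\|_q$ by $\mu\sqrt{2\Delta L/T}$. Now use $\|\cdot\|_u\le\kappa\|\cdot\|_q$.

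(i) Let $k=r-1$ and $\gamma=4\epsilon/\kappa$. For $p>1$, take
$$G=\gamma\operatorname{diag}(1,k^{-1/q},\dots,k^{-1/q}),\qquad D=\mathcal D_p(G)=2^{-1/p}\operatorname{diag}(1,k^{-1/p},\dots,k^{-1/p}).$$
For $p=1$, take $G=\gamma\operatorname{diag}(1,\frac12,\dots,\frac12)$, so that $D=\operatorname{diag}(1,0,\dots,0)$. In both cases,
$$\|G\|_u\ge2\epsilon,\qquad g:=\langle G,D\rangle\le2\gamma,\qquad d:=\|D\|_s\ge\mu/4,$$
$$\|G\|_{s^*}\le2\gamma r^{(1/p-1/s)_+}\le\sqrt{\Delta L}/4.$$

Run the method with every gradient reported as $G$. Its iterates have the form $W_t=-\tau_tD$. Choose $J$ with $\|J\|_{s^*}=1$ and $\langle J,D\rangle=d$. Define
$$h(\tau)=\int_0^\tau\min\Big\{g,\ \tfrac{Ld^2}{2}\min_{t\le T}|v-\tau_t|\Big\}\,dv,\qquad F_0(W)=\langle G,W\rangle+h(-\langle J,W\rangle/d).$$
Then $F_0$ is $(L/2)$-smooth in $S_s$ and $\nabla F_0(W_t)=G$. Also, $\|\nabla F_0\|_{s^*}\le\|G\|_{s^*}+g/d\le2\|G\|_{s^*}$.

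The nonnegative function $g-h'$ is the maximum of $T+1$ triangular bumps, each of area $2g^2/(Ld^2)$. Hence
$$F_0(W_t)=-\int_0^{\tau_t}(g-h')\ge-\frac{2(T+1)g^2}{Ld^2}\ge-\frac\Delta2.$$

Put $F=\psi\circ F_0$. Its gap is at most $\Delta$, and its smoothness constant is at most $L/2+8\|G\|_{s^*}^2/\Delta\le L$. Finally, $\nabla F(W_t)=G$ for all $t\le T$, so the simulated run is the true run on $F$. ∎

## B The Stochastic Lower Bound

### B.1 A Tree of Histories

Fix lengths $h_0,\dots,h_{T-1}>0$ and an integer $N\ge1$. The nodes of the tree are the words over $\{0,+,-\}$ of length at most $T$ with at most $N$ nonzero letters. The letter $0$ will represent a batch with no rare sample. A letter $\pm$ will represent a batch with a rare sample, after which the bulk moves in direction $\pm$.

An edge has *flag* $\chi=0$ if its letter is $0$, and $\chi=1$ otherwise. Edges leaving depth $t$ have length $h_t$. Let $\theta_v\in\{\pm1\}$ be the last nonzero letter of $v$, or $+1$ if there is none.

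Each node carries a position $z_v$, a height $H_v$ and a slope $\lambda_v\in[-1,1]$, all zero at the root. Along an edge $v\to v'$, set $z_{v'}=z_v+\theta_{v'}h_t$.

**Phases.** Classify an edge leaving $v$ with flag $\chi$ by the first rule that applies.

1. If $h_t>1$, it opens a *jump*.
2. If $v$ was reached during a *hold* whose length so far is less than $1$, it continues that hold.
3. If $\chi=1$, it opens a hold.
4. Otherwise it continues the *climb* by which $v$ was reached, or opens a climb if there is none.

A phase opened at $v$ is named $(v,\chi)$. The phase of an edge therefore depends only on $(v,\chi)$. Heights and slopes evolve as follows.

- **Jump:** $\lambda_{v'}=0$ and $H_{v'}=H_v+3h_t$.
- **Hold:** $\lambda_{v'}=\lambda_v$ and $H_{v'}=H_v+\lambda_v(z_{v'}-z_v)$.
- **Climb:** $z$ moves at unit speed in direction $\theta_v$. Meanwhile $\lambda$ moves at unit speed toward $\theta_v$ and stops there, and $dH=\lambda\,dz$.

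**Label.** The vector $w_v$ has one coordinate per phase. That coordinate is the length traveled in the phase on the path to $v$.

**Counter.** Start with $y=0$ at the root, and set
$$y_{v'}=y_v+(H_{v'}-H_v)\mathbf 1\{\text{not a hold}\}+\operatorname{clip}_{[-h_t,h_t]}(H_v-y_v).$$
This depends only on $(v,\chi)$, and $|y_{v'}-y_v|\le4h_t$. Moreover,
$$|H_{v'}-y_{v'}|\le(|H_v-y_v|-h_t)_++h_t\mathbf 1\{\text{hold}\}.$$
Since holds have $h_t\le1$, induction gives $|H_v-y_v|\le1$.

Now perturb the counter value attached to each pair $(v,\chi)$ by at most $\frac12\min\{1,h_0,\dots,h_{T-1}\}$, making these values distinct and nonzero. The pairs $(z_v,y_v)$ then distinguish all nodes, and
$$|y_{v'}-y_v|\le5h_t\ \text{ on edges},\qquad |H_v-y_v|\le2.\tag{2}$$

The proof of Theorem 3 uses three intermediate lemmas.

**Lemma 1 (Heights and compatibility).**

*(i) At depth $t$, $H_v\ge\sum_{i<t}h_i-6N-2$.*

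*(ii) For any two nodes, let $d$ be the Euclidean distance between $(z_v,y_v,w_v)$ and $(z_{v'},y_{v'},w_{v'})$. Then*
$$|\lambda_v-\lambda_{v'}|\le3d,\qquad |H_{v'}-H_v-\lambda_v(z_{v'}-z_v)|\le12\min\{d^2,d\}.$$

**Lemma 2 (Labels as matrices).** *Suppose $k\le n'$ and $n'\ge C(1+N/k)\log(2T)$. Then there are $k\times n'$ matrices $O_P$, one per phase, with $\|O_P\|_\infty\le1$ and*
$$\Big\|\sum_P(w_v-w_{v'})_PO_P\Big\|_F\ge\frac{\sqrt k}{8}\|w_v-w_{v'}\|\qquad\text{for all }v,v'.$$

**Lemma 3 (Extension).** *Let $K\ge1$. Suppose finitely many distinct points $x_i$ of a Euclidean space carry data $(H_i,g_i)$ such that, with $d=\|x_i-x_j\|$,*
$$\|g_i\|\le1,\qquad\|g_i-g_j\|\le Kd,\qquad|H_j-H_i-\langle g_i,x_j-x_i\rangle|\le K\min\{d^2,d\}.$$
*Then some bounded function $H$ equals $H_i+\langle g_i,\cdot-x_i\rangle$ near each $x_i$. Both $H$ and $\nabla H$ are Lipschitz, with constants depending only on $K$.*

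Lemma 3 is a form of known Whitney-type theorems (Wells, 1973; Azagra & Mudarra, 2021). We prove the version needed here.

### B.2 Proof of Theorem 3

**Parameters.** Let $Q=\sum_tB_t$ and $k=\lfloor r/8\rfloor$. Put $n'=n-1-3k\ge n/2$ and
$$\gamma=2\epsilon,\qquad \pi=\frac{C_1\epsilon^2}{r\sigma^2},\qquad \pi_0=\frac1{8Q},$$
$$\ell=C_2\max\Big\{\frac{\epsilon}{rL},\frac{\sigma}{\sqrt r\,\delta}\Big\}=\frac{C_2\Delta}{\epsilon N_*},\qquad N=\Big\lfloor\frac{\Delta}{18\gamma\ell}\Big\rfloor.$$
Choose $C_1,C_2$ large, and then choose the theorem's constant $c$ small. This ensures $\pi\le1$, $1\le N\le N_*$, $N\asymp N_*$ and $Q\pi\le N/8$.

Build the tree with $h_t=\eta_t/\ell$. Since $T\le Q\le Q_*$, condition (1) allows us to apply Lemma 2.

**Matrix layout.** Use three blocks with disjoint rows and columns:

- the entry $W_{11}$;
- a $k\times k$ bulk block $W^z$;
- a steering block $[\,W^y\mid W^w\mid W^{\rm pad}\,]$ with $k$ rows and $k+n'+k$ columns.

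Define the linear map
$$x(W)=\left(\frac{\operatorname{tr}W^z}{k\ell},\ \frac{10\operatorname{tr}W^y}{k\ell},\ \frac{16\,W^w}{\sqrt k\,\ell}\right).$$
It satisfies $\|x(W)\|\le16\|W\|_F/(\sqrt k\,\ell)$.

For an edge $v\to v'$ with flag $\chi$ and phase $P$, put
$$Z=\Big[\,\frac{y_{v'}-y_v}{10h_t}I_k\ \Big|\ \frac12O_P\Big],\qquad V_{v,\chi}=\big[\,Z\mid(I_k-ZZ^\top)^{1/2}\big].$$
By (2), $\|Z\|_\infty<1$, so $V_{v,\chi}$ is well defined and has orthonormal rows. If $v$ already has $N$ nonzero letters, choose $V_{v,1}$ arbitrarily.

Assign a matrix $X_v$ to each node, starting from zero. Along an edge, add $\eta_t\theta_{v'}I_k$ to the bulk block and $\eta_tV_{v,\chi}$ to the steering block. Then
$$x(X_v)=\Big(z_v,\ y_v,\ \tfrac8{\sqrt k}\textstyle\sum_P(w_v)_PO_P\Big).$$
These points are distinct. By Lemma 2, their distances are at least those in Lemma 1(ii). Apply Lemma 3 with $K=12$, values $H_v$ and gradients $(\lambda_v,0,0)$ to obtain $H$.

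**The objective.** Define
$$\Phi(W)=\gamma\ell H(x(W)),\qquad F(W)=\psi\big(\gamma W_{11}+\Phi(W)\big).$$
In the Frobenius norm,
$$\|\nabla\Phi\|_F\le\frac{C\epsilon}{\sqrt r},\qquad \operatorname{Lip}(\nabla\Phi)\le\frac{C\epsilon}{r\ell}.\tag{3}$$
Thus $F(0)=0$, $F\ge-\Delta$, and $\operatorname{Lip}(\nabla F)\le C\epsilon/(r\ell)+C\epsilon^2/\Delta\le L$.

**The noise.** Write $W^\circ$ for $W$ with its $(1,1)$ entry set to zero. Choose disjoint small balls around the $X_v$ on which $H\circ x$ is affine and within $1$ of $H_v$. Let $\phi_v$ be a smooth function supported in the ball at $X_v$ and equal to $1$ near $X_v$.

Let $Y_{v,\chi}$ have bulk block $\theta_vI_k$, steering block $V_{v,\chi}$, and zeros elsewhere. Write $t_v$ for the depth of $v$. For a small $\zeta>0$, set
$$\Gamma(W;\chi)=-\sum_{v:\,t_v<T}\zeta^{\,2(T-t_v)-\chi}\,\phi_v(W^\circ)\,\langle Y_{v,\chi},W^\circ-X_v\rangle.$$

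A sample consists of independent variables $\chi\sim\mathrm{Bernoulli}(\pi)$ and $\omega\sim\mathrm{Bernoulli}(\pi_0)$. It is *rare* if $\chi=1$. Its loss is
$$f(W;\chi,\omega)=F(W)+\Big(\frac\chi\pi-1\Big)\Phi(W)+\Big(1-\frac\omega{\pi_0}\Big)\Gamma(W;\chi).$$
Both added terms have mean zero.

By (3), the first added term has gradient standard deviation at most $C\epsilon/\sqrt{r\pi}\le\sigma/2$. Its difference constant is at most $C\epsilon/(r\ell\sqrt\pi)\le\delta/2$. For the second added term, both quantities tend to zero with $\zeta$. Assumption 3 therefore holds for small $\zeta$.

The functions $\Phi$ and $\Gamma$ are bounded, so adding a common constant to $f$ and $F$ makes $f$ nonnegative. The problem lies in $\mathcal P$.

**The iterates follow the tree.** By Markov's inequality, with probability at least $3/4$, no sample has $\omega=1$ and at most $N$ samples are rare. Work on this event.

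We claim that, for small enough $\zeta$ and every $t\le T$, there is a node $v$ of depth $t$ such that:

- $W_t^\circ=X_v+O(\zeta)$, and the nonzero letters of $v$ mark the batches that contained a rare sample;
- for $t\ge1$, the bulk block of $M_{t-1}$ is $m_{t-1}I_k$ with $\operatorname{sign}m_{t-1}=-\theta_v$.

Here $O(\cdot)$ may depend on everything fixed before $\zeta$. There are finitely many sample sequences, so one $\zeta$ serves for all of them.

The claim holds at $t=0$. Suppose it holds through time $t$. Each step changes $W_{11}$ by at most $\eta_i=\ell h_i$, so Lemma 1(i) gives
$$\gamma(W_t)_{11}+\Phi(W_t)\ge-\gamma\ell(6N+3)\ge-\Delta/2.\tag{4}$$
Hence $\psi'=1$ there, and
$$\nabla f(W_t;\chi,0)=\gamma E_{11}+\frac{\chi\gamma\lambda_v}{\pi k}I^z-\zeta^{\,2(T-t)-\chi}Y_{v,\chi},$$
where $E_{11}$ is the matrix unit and $I^z$ is the identity on the bulk block. The analogous formula holds at earlier iterates. Thus $M_t$ is block diagonal, and $\mathcal D_\infty$ acts on its blocks separately.

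Let $\chi_t$ indicate that batch $t$ contains a rare sample.

*Steering block.* Every contribution from an earlier iterate is $O(\zeta^{2(T-t)+1})$. This block of $M_t$ is therefore
$$-\rho\,\zeta^{2(T-t)-\chi_t}\big(V_{v,\chi_t}+O(\zeta)\big),\qquad \rho\ge a_t/B_t>0.$$
The polar factor is smooth near a matrix of full row rank. So the block moves by $\eta_tV_{v,\chi_t}+O(\zeta)$.

*Bulk block, $\chi_t=0$.* Here
$$m_t=\beta_tm_{t-1}-\zeta^{2(T-t)}\big(a_t\theta_v+O(\zeta)\big),$$
which has sign $-\theta_v$. The iterate follows the edge with letter $0$.

*Bulk block, $\chi_t=1$.* Given the word and the samples, $m_t$ is a polynomial in $\zeta$ with a nonzero coefficient at $\zeta^{2(T-t)-1}$. It is therefore nonzero for small $\zeta$. The iterate follows the edge with letter $-\operatorname{sign}m_t$.

This proves the claim. By (4), the $(1,1)$ entry of $\nabla F(W_t)$ equals $\gamma=2\epsilon$ for every $t\le T$, which proves the theorem. ∎

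### B.3 Proof of the Intermediate Lemmas

**Proof of Lemma 1.** (i) Compare the gain in $H$ with the length traveled.

- A hold has length at most $2$ and falls short by at most $4$.
- A climb falls short by $\int(1-\theta\lambda)\le2$.
- A jump has surplus $2h_t>2$.

A path contains at most $N$ holds. Every climb is the first phase or follows a hold or a jump. The total shortfall is therefore at most $6N+2$.

(ii) Suppose $d\ge1$. Then $|\lambda_v-\lambda_{v'}|\le2\le2d$. By (2), the remainder is at most $|y_v-y_{v'}|+4+|z_v-z_{v'}|\le6d$.

Now suppose $d<1$. Attach to each node the affine function
$$A_v(\tau)=H_v+\lambda_v(\tau-z_v).$$
The remainder in question is $A_{v'}(z_{v'})-A_v(z_{v'})$. The function $A$ is unchanged throughout a hold, and it is the same at all endpoints of a given jump. During a climb,
$$dA(\tau)=(\tau-z)\,d\lambda.\tag{5}$$

A phase's name determines the history before it. The phases common to the two root paths therefore form a common prefix, and only the last common phase can be traveled for different lengths. Each later phase occurs on just one path, so its length there is at most $d<1$. In particular, none of the later phases is a jump.

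A hold of length less than $1$ can be followed only by a jump. A climb can be followed only by a hold or a jump. So after the common prefix, each path has at most one climb followed by at most one hold.

Consequently $w_v-w_{v'}$ has at most five nonzero coordinates, and its $\ell_1$ norm is at most $\sqrt5\,d\le3d$. We can thus pass from $A_v$ to $A_{v'}$ through climbing pieces of total length at most $3d$. This gives $|\lambda_v-\lambda_{v'}|\le3d$.

Each point of those pieces is within path length $3d$ of $v$ or $v'$. Its $z$-coordinate is therefore within $4d$ of $z_{v'}$. Integrating (5) bounds the remainder by $12d^2$. ∎

**Proof of Lemma 2.** For a standard Gaussian $k\times n'$ matrix $G$, the usual operator-norm and chi-square tail bounds give
$$\Pr(\|G\|_\infty>4\sqrt{n'})\le e^{-2n'},\qquad \Pr(\|G\|_F^2<kn'/4)\le e^{-kn'/4}.$$
Draw the $O_P$ independently as $G/(4\sqrt{n'})$, each conditioned on having spectral norm at most $1$.

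Fix $v,v'$. Without the conditioning, the sum in the lemma is distributed as $\|w_v-w_{v'}\|G/(4\sqrt{n'})$. The desired inequality would then fail with probability at most $e^{-kn'/4}$. At most $2T$ matrices occur in the sum, so conditioning multiplies this probability by at most $(1-e^{-2n'})^{-2T}\le2$.

The tree has at most $(T+1)(2T+1)^N$ nodes. A union bound over pairs completes the proof. ∎

**Proof of Lemma 3.** Put
$$\tau=\frac1{64K},\qquad x_i'=x_i-\tau g_i,\qquad H_i'=H_i-\frac\tau2\|g_i\|^2.$$
Then $d':=\|x_i'-x_j'\|\ge d/2$, and
$$H_j'-H_i'-\langle g_i,x_j'-x_i'\rangle=H_j-H_i-\langle g_i,x_j-x_i\rangle-\frac\tau2\|g_i-g_j\|^2.$$
Since $\|g_i-g_j\|^2\le\min\{K^2d^2,2Kd\}$, this expression has absolute value at most
$$2K\min\{d^2,d\}\le8K\min\{d'^2,d'\}.$$

Let $\varphi(x)=8K\|x\|^2$ for $\|x\|\le1$, and $\varphi(x)=8K(2\|x\|-1)$ otherwise. Define
$$U(x)=\max_i\big\{H_i'+\langle g_i,x-x_i'\rangle-\varphi(x-x_i')\big\}.$$
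The preceding bound gives $U(x_i')=H_i'$. The function $U$ is $(1+16K)$-Lipschitz, and $U+8K\|\cdot\|^2$ is convex.

Consider the Moreau envelope
$$\widetilde H(x)=\min_{x'}\Big\{U(x')+\frac{\|x-x'\|^2}{2\tau}\Big\}.$$
It is also $(1+16K)$-Lipschitz. Because $16K\tau\le1/2$, its gradient is $(1/\tau)$-Lipschitz.

At $x=x_i$, the $i$th piece of $U$ plus the quadratic is strongly convex and is minimized at $x_i'$. That piece agrees with $U$ at $x_i'$. Hence $\widetilde H(x_i)=H_i$ and $\nabla\widetilde H(x_i)=g_i$.

Compose $\widetilde H$ with a bounded scalar function that is the identity near the data values and has first and second derivatives bounded by $1$. This makes it bounded.

Finally, on disjoint balls of small radius $\varrho$, blend it with the prescribed affine functions using radial cutoffs. The differences being blended have size $O_K(\varrho^2)$ and gradient $O_K(\varrho)$. The cutoffs have first and second derivatives of size $O(\varrho^{-1})$ and $O(\varrho^{-2})$. Both Lipschitz constants therefore remain $O_K(1)$. ∎

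## C Matching Upper Bounds

**Proof of Corollary 1.** Every Schatten norm dominates the spectral norm. Theorem 3 therefore gives $T_B\ge cQ_*/B$. Theorem 4(i), with $(p,s,u)=(\infty,2,\infty)$, gives $T_B\ge cr\Delta L/\epsilon^2$.

For the upper bound, it suffices to treat the nuclear norm. We follow Cutkosky & Orabona (2019), Cutkosky & Mehta (2020) and the SSMD paper. Use a constant step $\eta$ and
$$1-\beta_t=\alpha_t=\max\{\alpha,1/(t+1)\}.$$
With $e_t=M_t-\nabla F(W_t)$, smoothness and $\|\mathcal D_\infty\|_F\le\sqrt r$ give
$$F(W_{t+1})\le F(W_t)-\eta\|\nabla F(W_t)\|_1+2\eta\sqrt r\,\|e_t\|_F+rL\eta^2/2.$$

The weights satisfy $(1-\alpha_t)^2\alpha_{t-1}+\alpha_t^2\le\alpha_t$. For EMA, the noise part of $e_t$ consequently has second moment at most $\alpha_t\sigma^2/B$. Its drift part has norm at most $\sqrt rL\eta/\alpha$.

For MVR, conditional orthogonality gives
$$\mathbb E\|e_t\|_F^2\le(1-\alpha_t)^2\mathbb E\|e_{t-1}\|_F^2+\frac{2\alpha_t^2\sigma^2+2r\delta^2\eta^2}{B}.$$
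By induction, $\mathbb E\|e_t\|_F^2\le(2\alpha_t\sigma^2+2r\delta^2\eta^2/\alpha)/B$.

Write $\nu=r\sigma^2/(B\epsilon^2)$. Summing the descent inequality yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_1\le\frac{\Delta}{\eta T}+\frac{rL\eta}2+3\epsilon\sqrt\nu\Big(\sqrt\alpha+\frac2{\sqrt T}\Big)+\begin{cases}2rL\eta/\alpha,&\text{EMA},\\[2pt] 3r\delta\eta/\sqrt{\alpha B},&\text{MVR}.\end{cases}$$

Take $\alpha=c/\max\{1,\nu\}$.

- For EMA, choose $\eta=c\alpha\epsilon/(rL)$. Then $T=O\big((1+\nu)r\Delta L/\epsilon^2\big)$ suffices. This settles the case $\nu<1$.
- For MVR with $\nu\ge1$, choose $\eta=c\min\{\epsilon/(rL),\ \epsilon\sqrt{\alpha B}/(r\delta)\}$. Then $T=O\big(r\Delta L/\epsilon^2+\nu\sqrt r\,\Delta\delta/(\epsilon\sigma)\big)$ suffices.

In both cases, (1) absorbs the requirement $T\ge C\nu$. Since $\nu N_*=Q_*/B$, the better of the two methods gives the stated bound.

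For $\mathcal D_2$, the same calculation applies with the Frobenius norm in place of the nuclear norm and with $1$ in place of $r$. ∎
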